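# SAMPLING THEOREMS FOR BREGMAN SCORE MATCHING: ENTROPY RATES AND NEAR-MINIMAX GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quadratic score error is, up to a constant factor, the relative entropy rate between the exact and the learned Langevin diffusion. We find the counterpart for Bregman score matching. Among velocity-jump samplers with finitely many states, those least sensitive to score error have an entropy rate exactly equal to a Bregman risk. Conversely, on a bounded score range, every $C^2$ generator with positive-definite Hessian arises in this way, up to a factor arbitrarily close to one. Hypentropy corresponds exactly to a Zig-Zag process.

We then show that this process uses a learned score almost as well as any procedure can. Fix any bounded Lipschitz field, and consider all densities that satisfy a moment bound and whose score the field matches within $\varepsilon$ in $L^2$. Start the process from $n$ fresh observations and run it for a time determined by this class. Its squared Hellinger risk is at most $Cd\log^2(ndB)\,(\mathfrak R_n+1/n)$. Here $\mathfrak R_n$ is the minimax risk of the class with doubled radii, and $B$ bounds the scales of the problem. No isoperimetric or mixture structure is assumed, and the process is simulated without discretization error.

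## 1 INTRODUCTION

A learned score is often an intermediate product: it is inserted into a Markov process, and the distribution of the output is what matters. For the quadratic criterion of Hyvärinen (2005), Girsanov's theorem links the two stages. Minimizing the population loss maximizes the expected path log-likelihood of a Langevin diffusion.

Gutmann & Hirayama (2011) replace the square by a Bregman divergence. Anonymous (2026), our starting point, bounds the resulting excess risk for mixed ReLU–ReQU networks and examines the hypentropy generator of Ghai et al. (2020). In that analysis the generator affects only constants, and the lack of a sampling theorem is listed as a limitation. We address two questions that remain. What does a nonquadratic Bregman risk measure about a sampler? How well can a distribution be generated from a given fitted score?

Theorems 1 and 2 answer the first question. On a bounded score range, Bregman risks are, up to closure, precisely the entropy rates of the velocity-jump samplers least sensitive to score error. Theorem 3 answers the second within a factor $d\log^2(ndB)$, allowing a doubling of the class radii and an additive $1/n$. Its comparison is with all estimators, whatever their computational cost, and it holds separately for every bounded Lipschitz field.

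Koehler et al. (2023) and Qin & Risteski (2024) relate quadratic score matching to the mixing of reversible diffusions. Koehler & Vuong (2023) analyze Langevin dynamics started at the data. The closest result to Theorem 3 is that of Koehler et al. (2024). They prove upper bounds under a higher-order spectral gap, and note that mixtures with disjoint components nearly match their sample complexity. Our lower bound is constructed from the given target and needs no spectral assumption. Cao et al. (2026) show that initializing at the observations used to train the score can fail, so we use fresh ones. Epstein et al. (2025) use one score step to debias kernel estimates.

The Zig-Zag sampler is due to Bierkens et al. (2019), and Bertazzi et al. (2024) use it as a noising process in generative models. In one dimension, Bierkens et al. (2021) computed its large-deviation rate function, which contains the same inverse hyperbolic sine as hypentropy. Banerjee et al. (2005) match a restricted class of Bregman divergences with exponential families. Theorem 2 can be read as a dynamical analogue that reaches all smooth strongly convex generators.

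Theorem 1 rests on information projection (Csiszár, 1975). Theorem 2 realizes convex functions as limits of network-flow costs, through a discrete form of the averaging argument of Godefroy & Kalton (2003). For Theorem 3, we show that a sampler that stops making progress produces a large family of statistically indistinguishable densities, all consistent with the fitted score. A small minimax risk therefore forces mixing. This argument uses the hypocoercive test function of Dolbeault et al. (2015) (see also Lu & Luo, 2026), an entropy inequality of Miclo (1997), and the perturbation step of Koehler et al. (2024).

Section 2 defines the risks and samplers, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the appendices.

## 2 Problem setup

### 2.1 Notation

The sample $\mathcal D=(X_1,\dots,X_n)$, $n\ge2$, is drawn independently from a density $p$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|f\|_\infty=\sup_{x,i}|f_i(x)|$. Constants $c,C$ are universal unless stated otherwise, and $\widetilde O$ hides powers of $\log n$.

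The squared Hellinger distance $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ is jointly convex, is contracted by Markov kernels, and is at most $\|\mu-\nu\|_1$. For probability measures,

$$H^2(\mu,\nu)\le \mathrm{KL}(\mu\|\nu),\qquad \mathrm{KL}(\mu\|\nu)\le(2+\log A)H^2(\mu,\nu)\ \text{ if } d\mu/d\nu\le A. \tag{1}$$

The second bound follows from $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$. For nonnegative vectors, $\mathrm{kl}(j\|j')=\sum_e\{j_e\log(j_e/j'_e)-j_e+j'_e\}$.

### 2.2 Score and Bregman risk

A weakly differentiable density $q$ has score $s_q=\nabla q/q$, and $s^*=s_p$. For a convex generator $\phi$ and a field $f$, put

$$D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle,\qquad \mathcal E_\phi(f)=\int D_\phi(s^*,f)\,p\,dx .$$

This is the excess risk of Bregman score matching. The hypentropy generator is

$$\phi_\beta(u)=\sum_{i=1}^d\Big\{u_i\operatorname{arsinh}(u_i/\beta)-\sqrt{u_i^2+\beta^2}\Big\},\qquad\beta>0 .$$

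Its Hessian is at most $I_d/\beta$, so

$$\mathcal E_{\phi_\beta}(f)\le \|f-s^*\|_{L^2(p)}^2/(2\beta). \tag{2}$$

### 2.3 Sampler class and estimator

For a function $j$ on the edges of a directed graph, let $\partial j(z)$ be the total entering the vertex $z$ minus the total leaving it.

**Definition 1 (Velocity-jump sampler).** A sampler consists of a finite strongly connected directed graph, a positive probability vector $\nu$ on its vertices, velocities $v_z\in\mathbb R^d$, and smooth fluxes $u\mapsto j_u(e)>0$ on $\mathbb R^d$ satisfying

$$\partial j_u(z)=\langle u,m_z\rangle,\qquad m_z=\nu_zv_z. \tag{3}$$

When the sampler is driven by a field $f$ and is in state $(x,z)$, the position $x$ moves with velocity $v_z$, and $z$ jumps along $e=(z,z')$ at rate $j_{f(x)}(e)/\nu_z$. Its path law on $[0,T]$, started from $p\otimes\nu$, is $\mathsf P^f_T$.

Equation (3) makes $p\otimes\nu$ invariant when $f=s^*$. The sensitivity of the dynamics to its score input is measured by the Fisher information rate

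$$F(u)=\sum_e\frac{\nabla_uj_u(e)\,\nabla_uj_u(e)^\top}{j_u(e)} .$$

**Definition 2 (Efficient sampler).** A sampler is *efficient* if, at every $u$, $F(u)\preceq\widetilde F(u)$ for every sampler with the same graph, $\nu$ and velocities whose flux satisfies $\widetilde j_u=j_u$.

The *Zig-Zag sampler* has $z\in\{\pm1\}^d$, uniform $\nu$, and $v_z=z$. We let coordinate $i$ flip at rate $r_\beta(z_if_i(x))$, where

$$r_\beta(a)=\tfrac12\big(\sqrt{a^2+\beta^2}-a\big)=\tfrac\beta2e^{-\operatorname{arsinh}(a/\beta)}. \tag{4}$$

**Definition 3 (Data-initialized estimator).** Start at a uniformly chosen observation and run the Zig-Zag sampler driven by $f$ for $t+1$ rounds, redrawing $z\sim\nu$ before each. The first round lasts $T_0=5\log(2dn)/\beta$. The others have independent exponential durations with mean $1/\beta$. The law of the final position, given $\mathcal D$, is $\widehat p_{\beta,t}$.

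If $\|f\|_\infty\le\beta$, all flip rates are below $2\beta$. Poisson thinning then gives an exact draw from $\widehat p_{\beta,t}$ with $2d\{t+5\log(2dn)\}$ evaluations of $f$ on average. Throughout, $f$ is fixed or is trained independently of $\mathcal D$.

## 3 Main theoretical results

### 3.1 Bregman risks as entropy rates

**Assumption 1 (Density).** The density $p$ is positive and continuously differentiable.

**Theorem 1 (Entropy-rate identity).** *Let Assumption 1 hold, and let $f$ be measurable and locally bounded. Every sampler driven by $s^*$ leaves $p\otimes\nu$ invariant. If the sampler is efficient, then $\Phi(u)=\mathrm{kl}(j_u\|j_0)$ is smooth and convex, and*

$$\mathrm{KL}(\mathsf P_T^{s^*}\|\mathsf P_T^f)=T\,\mathcal E_\Phi(f). \tag{5}$$

*The Zig-Zag sampler (4) is efficient, with $\mathcal E_\Phi=\frac12\mathcal E_{\phi_\beta}$. The functions $r_\beta$ give the only efficient Zig-Zag rates of the form $r(z_iu_i)$.*

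Thus population hypentropy score matching is maximum likelihood for the Zig-Zag process. The identity needs neither bounded scores nor finite Fisher information.

**Assumption 2 (Generator).** The function $\phi$ is $C^2$ near $[-M,M]^d$, with positive-definite Hessian on that cube.

**Theorem 2 (Every generator has a sampler).** *Under Assumption 2, for each $0<\eta<1$ there is an efficient sampler, depending only on $\phi,M,\eta$, such that*

$$(1-\eta)\,T\mathcal E_\phi(f)\le\mathrm{KL}(\mathsf P_T^{s^*}\|\mathsf P_T^f)\le(1+\eta)\,T\mathcal E_\phi(f) \tag{6}$$

*whenever Assumption 1 holds and $s^*$ and the measurable field $f$ take values in $[-M,M]^d$.*

*Remark 1.* Assumption 2 covers every generator allowed by Anonymous (2026), and no curvature constant appears in (6). The function $\Phi$ of a finite efficient sampler is real-analytic, so it cannot equal a general $\phi$ exactly.

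### 3.2 Near-minimax sampling from an arbitrary fitted score

**Assumption 3 (Field and tail weight).** For some $B\ge2$:

- the field $f$ is $B$-Lipschitz and $|f|\le B$;
- the accuracy satisfies $1/B\le\varepsilon\le B$;
- the weight $V>0$ satisfies $V(x)\ge|x|/B$, and $\log V$ is $B$-Lipschitz.

Define the class of densities consistent with $f$, and the minimax risk, by

$$\mathcal U_r=\Big\{\text{densities } q\in W^{1,1}(\mathbb R^d):\ \|s_q-f\|_{L^2(q)}\le r\varepsilon,\ \ \Big(\int Vq\,dx\Big)^{1/2}\le r\Big\},$$

$$\mathfrak R_n=\inf_{\widehat q}\sup_{q\in\mathcal U_2}\mathbb E_qH^2(\widehat q,q).$$

The infimum is over all estimators that know $f,\varepsilon,V$ and receive $n$ observations. The choice $V=(1+|x|)/B$ imposes only a first-moment bound. Exponential weights are also allowed.

**Theorem 3 (Near-minimax generation for every field).** *There are universal constants $C,C'$ with the following property. Under Assumption 3, let $\rho\ge\mathfrak R_n+1/n$, and set*

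$$L=d\log^2(ndB),\qquad \beta_*=(ndB)^6,\qquad t=\lceil CL\beta^2\rho/\varepsilon^2\rceil .$$

*(a) Let $\varepsilon/\sqrt\rho\le\beta\le\beta_*$. If $p\in\mathcal U_{3/2}$ satisfies Assumption 1 and $|s^*|\le\beta$ everywhere, then*

$$\mathbb E_{\mathcal D}H^2(\widehat p_{\beta,t},p)\le C'\rho\Big(1+L\,\frac{\|f-s^*\|^2_{L^2(p)}}{\varepsilon^2}\Big). \tag{7}$$

*(b) For $\beta=\beta_*$, with no further condition on the density,*

$$\sup_{p\in\mathcal U_1}\mathbb E_{\mathcal D}H^2(\widehat p_{\beta,t},p)\le C'L\rho. \tag{8}$$

Taking $\rho=\mathfrak R_n+1/n$ in (8) gives the bound in the abstract, at a cost polynomial in $n,d,B$. In the setting of (a), an actual score error of at most $\varepsilon/\sqrt L$ gives risk within a universal constant of $\mathfrak R_n+1/n$.

*Remark 2.* The field need not be a gradient. The output and Jacobian envelopes of Anonymous (2026) supply the conditions on $f$. If $s^*$ and $f$ take values in a cube on which $\nabla^2\phi\succeq\lambda I_d$, the accuracy condition holds for any $\varepsilon^2\ge2\mathcal E_\phi(f)/\lambda$.

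The samplers of Theorem 2 satisfy a similar bound.

**Corollary 1 (Sampling with the generator's own sampler).** *Let Assumptions 1–3 hold, let $p\in\mathcal U_1$, and let $s^*,f$ take values in $[-M,M]^d$. Let $\rho\ge\mathfrak R_n+\varepsilon^2+1/n$. In Definition 3, use the sampler constructed for Theorem 2, with a first round of length $C\log n$ and $\lceil C^2\log^2(nB)\rho/\varepsilon^2\rceil$ further rounds of mean one. The output satisfies*

$$\mathbb E_{\mathcal D}H^2(\widehat p,p)\le C'\log^2(nB)\,\rho .$$

*Here $C,C'$ depend on the sampler, $d$ and $M$.*

**Corollary 2 (Explicit rate in fixed dimension).** *Let $p$ satisfy Assumption 1, with a bounded score and a finite exponential moment. Let $\widehat s$ be a bounded field independent of $\mathcal D$, with $\mathbb E\|\widehat s-s^*\|^2_{L^2(p)}=\widetilde O(n^{-a})$ for some $0<a<1$. For $f=\widehat s$ and $\beta=n^{(1-a)/(d+2)}$,*

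$$\mathbb EH^2(\widehat p_{\beta,0},p)=\widetilde O\big(n^{-(ad+2)/(d+2)}\big).$$

For $W^{m,\infty}$ scores with $m\ge2$, Corollary 1 of Anonymous (2026) supplies $a=2m/(d+4m)$. The generated law then converges at a faster rate than that score bound, with $O(d\log(dn))$ network evaluations per draw.

## 4 Conclusion and Limitations

Bregman score matching trains the path likelihood of a velocity-jump sampler. This is exact for hypentropy, and holds to any relative precision for smooth strongly convex generators on a bounded range. Started from fresh data, the hypentropy sampler is nearly minimax for every bounded Lipschitz field.

The graphs in Theorem 2 may be very large, and we do not bound their size. We do not show that the factor $L$ in Theorem 3 is sharp. The run length uses $\varepsilon$ and an upper bound on $\mathfrak R_n$; no data-driven stopping rule is given. The theorem compares procedures that know only the accuracy of the score and a moment bound. A procedure with additional structural knowledge may do better.

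## A PATH CALCULUS AND PROOF OF THEOREM 1

For a function $\chi$ on the vertices and an edge $e=(z,z')$, write $\nabla\chi(e)=\chi(z')-\chi(z)$. Then

$$\sum_ek(e)\nabla\chi(e)=\sum_z\chi(z)\,\partial k(z). \tag{A.1}$$

Hence the gradients form the orthogonal complement of the circulations $\{k:\partial k=0\}$.

**Lemma A.1 (Structure of efficient samplers).** *On a finite strongly connected graph, let $c_e>0$ and $\sum_zm_z=0$. The problem*

$$\Phi(u)=\max_\chi\Big\{\sum_z\chi(z)\langle u,m_z\rangle-\sum_ec_e\big(e^{\nabla\chi(e)}-1\big)\Big\} \tag{A.2}$$

*has a maximizer $\chi_u$ that is unique modulo constants and analytic in $u$. The fluxes $j_u=c\,e^{\nabla\chi_u}$ define an efficient sampler, and*

$$\Phi(u)=\mathrm{kl}(j_u\|c)=\min_{j\ge0,\ \partial j=\langle u,m\rangle}\mathrm{kl}(j\|c),\qquad \mathrm{kl}(j_u\|j_v)=D_\Phi(u,v). \tag{A.3}$$

*Every efficient sampler has this form, with $c=j_0$.*

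*Proof.* We first characterize efficiency and then solve the variational problem.

*Step 1: Characterize efficiency.* Fix $u$ and a direction $w\ne0$, and denote derivatives at $u$ in this direction by a dot. By (3), a competitor in Definition 2 has derivative $\dot j+k$ for a circulation $k$. Every circulation occurs: add $\omega(u')\langle w,u'-u\rangle k/|w|^2$ to $j_{u'}$, where $\omega$ is a cutoff with small support that equals one near $u$.

The sum $\sum_e(\dot j+k)^2/j_u$ is minimal at $k=0$ exactly when $\dot j/j_u$ is a gradient. Integrating in $u$, efficiency is equivalent to $\log(j_u/j_0)$ being a gradient for every $u$.

*Step 2: Solve (A.2).* Modulo constants, the objective has a negative-definite Hessian. By strong connectivity, the oscillation of $\chi$ is at most the number of vertices times $\max_e\nabla\chi(e)$, so the objective is coercive. This gives a unique maximizer, which is analytic by the implicit function theorem.

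The first-order condition is (3), and we may take any positive $\nu$ and $v_z=m_z/\nu_z$. Step 1 now gives both efficiency and the converse.

*Step 3: Compute the divergences.* As a maximum of affine functions, $\Phi$ is convex, and $\nabla\Phi(u)=\sum_z\chi_u(z)m_z$. By (A.1),

$$\Phi(u)=\langle u,\nabla\Phi(u)\rangle-\sum_e(j_u-c)=\mathrm{kl}(j_u\|c).$$

The same identity gives $\mathrm{kl}(j\|c)=\mathrm{kl}(j\|j_u)+\Phi(u)$ for every feasible $j$, and

$$\mathrm{kl}(j_u\|j_v)=\langle u,\nabla\Phi(u)-\nabla\Phi(v)\rangle-\sum_e(j_u-j_v)=D_\Phi(u,v).\qquad\square$$

*Proof of Theorem 1.* We compare explicit path densities. Speeds are bounded, so from a given starting point all rates are bounded above and away from zero up to time $T$. In particular, there is no explosion.

*Step 1: Prove invariance.* Under $\mathsf P_T^{s^*}$, a path with states $z_0,\dots,z_k$ has the following density in its starting point and jump times:

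$$p(x_0)\,\nu_{z_0}\prod_{i=1}^k\frac{j_{s^*(x_{t_i})}(z_{i-1},z_i)}{\nu_{z_{i-1}}}\ \exp\Big(-\int_0^T\frac{\text{flux out of }z(t)}{\nu_{z(t)}}\,dt\Big).$$

By (3), replacing outgoing by incoming flux increases the integral by $\log\{p(x_T)/p(x_0)\}$. The map $x_0\mapsto x_T$ is a translation. The display is therefore also the density of the reversed path under the process with reversed edges and velocities, started from $p\otimes\nu$. Hence the state at time $T$ has law $p\otimes\nu$.

*Step 2: Compute the entropy.* The log-likelihood ratio is the sum of the log rate ratios at the jumps, minus the integrated difference of total rates. Compensating the sum and using stationarity gives

$$\mathrm{KL}(\mathsf P_T^{s^*}\|\mathsf P_T^f)=T\int\mathrm{kl}(j_{s^*(x)}\|j_{f(x)})\,p(x)\,dx .$$

Together with (A.3), this proves (5).

*Step 3: Identify hypentropy.* The identity $r_\beta(-a)-r_\beta(a)=a$ gives (3). The rates (4) have the form in Lemma A.1, with $\chi_u(z)=\frac12\sum_iz_i\operatorname{arsinh}(u_i/\beta)$. Hence $\nabla\Phi=\frac12\nabla\phi_\beta$.

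Conversely, efficiency makes the product of the fluxes on two opposite edges independent of $u$, so $r(a)r(-a)$ is a constant $\beta^2/4$. Also (3) gives $r(-a)-r(a)=a$. These two equations force $r=r_\beta$. $\square$

## B NETWORK APPROXIMATION AND PROOF OF THEOREM 2

Let $\mathcal C_d$ be the set of functions (A.2) on $\mathbb R^d$. Let $\overline{\mathcal C}_d$ be its closure under locally uniform convergence of derivatives through order two.

**Lemma B.1 (Closure properties).** *The set $\overline{\mathcal C}_d$ is a convex cone. If $\Phi\in\mathcal C_{d+1}$ and $a\in\mathbb R^d$, then $u\mapsto\Phi(u-a,1)$ belongs to $\overline{\mathcal C}_d$.*

*Proof.* Multiplying $(c,m)$ by a positive number multiplies $\Phi$ by that number. Gluing two graphs at one vertex adds their functions, since each objective is invariant under adding a constant to $\chi$.

The substitution $(u-a,1)$ produces an objective of the form (A.2) on $\mathbb R^d$, plus a term $\sum_zb_z\chi(z)$ with $\sum_zb_z=0$. Write this term as $-\sum_k\gamma_k\{\chi(z'_k)-\chi(z_k)\}$ with $\gamma_k>0$. Replace its $k$th summand by a directed path of $N$ edges of weight $\gamma_k$ from $z_k$ to $z_k'$, whose new vertices have $m_z=0$. After maximization over the new vertices, this path contributes

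$$-N\gamma_k\big(e^{\{\chi(z'_k)-\chi(z_k)\}/N}-1\big).$$

This is at most the summand it replaces, and converges to it locally uniformly with all derivatives. The maximizers therefore remain bounded modulo constants and converge, locally uniformly in $u$. The limiting Hessian in $\chi$ is nondegenerate modulo constants, so implicit differentiation gives $C^2$ convergence of the maximum values. $\square$

**Lemma B.2 (Support functions).** *Let $h$ be the support function of a compact convex subset of $\mathbb R^{d+1}$ that contains the unit ball. Then $h$ is a locally uniform limit of elements of $\mathcal C_{d+1}$.*

*Proof.* We pass from entropic flows to minimum-cost flows, and then average over a large lattice box. We use twice that finite convex functions converging on a dense set converge locally uniformly (Rockafellar, 1970, Theorem 10.8).

*Step 1: Reduce to a flow cost.* Take the complete directed graph on $\{-N,\dots,2N\}^{d+1}$. Let $\mu$ be uniform on $\{1,\dots,N\}^{d+1}$, let $(\tau_i\mu)(z)=\mu(z-e_i)$, and set

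$$(m_z)_i=(\tau_i-1)\mu(z),\qquad c_{(z,z')}=e^{-h(z'-z)/\vartheta},\qquad \vartheta>0 .$$

Then

$$\vartheta\,\mathrm{kl}(j\|c)=\sum_eh(z'-z)j_e+\vartheta\sum_e(j_e\log j_e-j_e+c_e).$$

Each term of the last sum is at least $-1$, and $c_e\le1$. By (A.3), as $\vartheta\downarrow0$ the function $\vartheta\Phi(w)$ converges to

$$T_N(w)=\min\Big\{\sum_eh(z'-z)j_e:\ j\ge0,\ \partial j=\langle w,m\rangle\Big\}.$$

*Step 2: Bound the cost from below.* A feasible flow satisfies $\sum_e(z'-z)j_e=\sum_zz\langle w,m_z\rangle=w$. Sublinearity of $h$ gives $T_N(w)\ge h(w)$.

*Step 3: Bound the cost from above.* Fix $w\in\mathbb Z^{d+1}$ and take $N$ large. Shipping $\mu(z)$ from each $z$ to $z+w$ costs $h(w)$ and has boundary $(\tau^w-1)\mu$.

The Laurent polynomial $\tau^w-1-\sum_iw_i(\tau_i-1)$ vanishes to second order at $(1,\dots,1)$. It is therefore a finite combination of terms $\tau^a(\tau_i-1)(\tau_k-1)$, with coefficients depending only on $w$. Applied to $\mu$, each such term is the boundary of a nearest-neighbor flow of total mass $\|(\tau_k-1)\mu\|_1=2/N$. Negative amounts are shipped in the opposite direction. Hence $T_N(w)\le h(w)+C_{w,h}/N$.

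By homogeneity, $T_N\to h$ at all rational points, and hence locally uniformly. $\square$

*Proof of Theorem 2.* The function $\phi$ is convex on a slightly larger closed cube. Let $h$ be the support function of the convex hull of the unit ball and the points

$$\big(\nabla\phi(v),\ C+\phi(v)-\langle\nabla\phi(v),v\rangle\big),$$

with $v$ ranging over that cube. For a large enough $C=C(\phi,M)$, we have $h(u,1)=C+\phi(u)$ on the larger cube.

Let $\Phi_k\to h$ as in Lemma B.2, and let $\omega$ be a smooth mollifier with small support. Lemma B.1 and Riemann sums give $\Phi_k(\cdot,1)*\omega\in\overline{\mathcal C}_d$. These functions converge locally in $C^2$ to $h(\cdot,1)*\omega$, whose Hessian is uniformly close to $\nabla^2\phi$ on $[-M,M]^d$. Hence some $\Phi\in\mathcal C_d$ satisfies

$$(1-\eta)\nabla^2\phi\preceq\nabla^2\Phi\preceq(1+\eta)\nabla^2\phi\quad\text{on }[-M,M]^d .$$

Taylor's formula with integral remainder transfers these bounds to the divergences. Theorem 1 then gives (6). $\square$

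## C SMOOTHING AND DISSIPATION OF THE EXACT SAMPLER

In Appendices C and D, Assumption 1 holds and $s^*$ is bounded. Unmarked norms and inner products are those of $L^2(p)$ or $L^2(p\otimes\nu)$. The Zig-Zag sampler is driven by $s^*$.

**Lemma C.1 (The first round).** *If $\|s^*\|_\infty\le G\le\beta$, the endpoint law of the first round from $x$ is $k^\circ(x,y)\,dy$ plus a nonnegative remainder of mass at most $1/n$, where*

$$0\le k^\circ\le\beta^d(2dn)^{35dG/\beta}.$$

*Proof.* All flip rates lie in $[\beta/5,2\beta]$. Consider the event that every coordinate flips and that there are at most $6d\beta T_0$ flips in total. By Poisson domination, its complement has probability at most $de^{-\beta T_0/5}+e^{-2d\beta T_0}\le1/n$.

Compare with the process whose flip rates all equal $\beta/2$. By (4), each flip contributes at most $G/\beta$ to the log-likelihood ratio, and the integrated rates contribute at most $dGT_0$. On the event, the likelihood ratio is thus at most $e^{7dGT_0}=(2dn)^{35dG/\beta}$.

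Under the comparison process the coordinates are independent. Given $k\ge1$ flips, the endpoint of a coordinate is affine in its last flip time, with slope $\pm2$. Its law, restricted to having at least one flip, therefore has density at most

$$\sum_{k\ge1}\frac12\Big(\frac\beta2\Big)^ke^{-\beta T_0/2}\frac{T_0^{k-1}}{(k-1)!}=\frac\beta4 .$$

Multiplying the bounds proves the lemma. $\square$

Let $K$ map a density relative to $p$ to the relative density after one exponential round. By stationarity, $K$ is a Markov operator that preserves $p$-integrals.

Let $\mathsf G=-\Delta-\langle s^*,\nabla\rangle$. When $s^*\in L^4(p)$, this operator is essentially self-adjoint on $C_c^\infty\subset L^2(p)$ (Liskevich & Semenov, 1992). Its closure is associated with the Dirichlet form $\|\nabla\psi\|^2$, so $S=(I+\beta^{-2}\mathsf G)^{-1}$ is a self-adjoint Markov operator. Define the roughness of $u$ by

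$$\kappa(u)^2=\|u-Su\|^2+\beta^{-2}\|\nabla Su\|^2=\langle u,u-Su\rangle .$$

**Lemma C.2 (Roughness forces entropy loss).** *If $|s^*|\le\beta$, every bounded probability density $g$ relative to $p$ satisfies*

$$\int g\log g\,dp-\int Kg\log Kg\,dp\ge\tfrac1{10}\kappa(\sqrt g)^2 .$$

*Proof.* We bound the entropy loss below by a distance in phase space, and estimate that distance with a test function linear in the velocity.

*Step 1: Pass to phase space.* Put $u=\sqrt g$. Under any probability measure, the entropy of $u^2$ is at least the variance of $u$; this follows from (1) after normalization. Applied to the kernel of $K$, it shows that the entropy loss is at least $\|u\|^2-\|Ku\|^2$.

Let $w(x,z)$ be the relative density at the end of a round started from the measure $u\cdot(p\otimes\nu)$. Its average over $z$ is $Ku$. The map $u\mapsto w$ is the normalized resolvent of a contraction semigroup on $L^2(p\otimes\nu)$, so dissipativity gives $\langle u-w,w\rangle\ge0$. Hence

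$$\|u\|^2-\|Ku\|^2\ge\|u\|^2-\|w\|^2\ge\|u-w\|^2 .$$

*Step 2: Bound second derivatives.* For $\psi\in C_c^\infty$, write $a=\|\mathsf G\psi\|$, $b=\beta\|\nabla\psi\|$ and $y=\|\nabla^2\psi\|$. Integrate the identity

$$|\nabla^2\psi|^2-(\Delta\psi)^2=\operatorname{div}(\nabla^2\psi\,\nabla\psi-\Delta\psi\,\nabla\psi)$$

against $p$. This gives

$$y^2=-\langle\Delta\psi,\mathsf G\psi\rangle-\int\langle s^*,\nabla^2\psi\,\nabla\psi\rangle\,dp\le(a+b)a+by .$$

Consequently $y\le a+b$.

*Step 3: Apply the test function.* Let $\mathcal A$ be the infinitesimal operator of the sampler, and let $\Psi=\langle z,\nabla\psi\rangle$. From (4),

$$\mathcal A\Psi=-\mathsf G\psi+\sum_{i\ne k}z_iz_k\,\partial_{ik}\psi-\sum_i\sqrt{(s_i^*)^2+\beta^2}\;z_i\,\partial_i\psi .$$

Orthogonality of the monomials in $z$ and Step 2 yield

$$\|\mathcal A\Psi-\beta\Psi\|^2\le a^2+2(a+b)^2+(1+\sqrt2)^2b^2\le10(a^2+b^2).$$

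Dynkin's formula at an exponential time gives $\beta\langle w-u,\Psi\rangle=\langle w,\mathcal A\Psi\rangle$. Since $\langle u,\mathcal A\Psi\rangle=-\langle u,\mathsf G\psi\rangle$, we obtain

$$\langle u,\mathsf G\psi\rangle=\langle w-u,\mathcal A\Psi-\beta\Psi\rangle\le\|w-u\|\sqrt{10(a^2+b^2)} .$$

Essential self-adjointness extends the inequality between the outer terms to $\psi=Su$. For this choice, $\langle u,\mathsf G\psi\rangle=\beta^2\kappa(u)^2$ and $a^2+b^2=\beta^4\kappa(u)^2$. Thus $\kappa(u)^2\le10\|u-w\|^2$. $\square$

## D A MINIMAX LOWER BOUND FROM THE SAMPLER'S FLUCTUATIONS

The next lemma shows that smooth fluctuations of a data-initialized output are an obstruction for every estimator.

**Lemma D.1 (Smooth fluctuations cannot be learned).** *Let $p\in\mathcal U_{3/2}$ and $\beta>0$. Let $k(x,\cdot)$ be uniformly bounded probability densities relative to $p$, with $\int k(x,\cdot)p(x)\,dx\le2$. Put $g=n^{-1}\sum_ik(X_i,\cdot)$, let $g'$ be an independent copy, and set*

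$$Q=\mathbb E\|\sqrt g-\sqrt{g'}\|^2 .$$

*There are universal $c_0,c_1,C_0>0$ such that, if $Q\ge C_0/n$ and $\mathbb E\kappa(\sqrt g)^2\le\bar\kappa^2\le c_0Q$ for some $\bar\kappa>0$, then*

$$\mathfrak R_n\ge c_1Q\min\Big\{1,\frac{\varepsilon^2}{\beta^2\bar\kappa^2}\Big\}.$$

*Proof.* Swapping observations between two samples produces a cube of densities. We extract a packing from this cube, smooth it, and shrink it into $\mathcal U_2$.

*Step 1: Form the cube.* Let $X_i'$ be the observations defining $g'$, and let $\bar g=(g+g')/2$. For $\sigma\in\{\pm1\}^n$, set

$$y_i=\frac{k(X_i,\cdot)-k(X_i',\cdot)}{2n\sqrt{\bar g}},\qquad \xi_\sigma=\sum_i\sigma_iy_i,\qquad g_\sigma=\bar g+\sqrt{\bar g}\,\xi_\sigma,\qquad \tau=\sum_i\|y_i\|^2,$$

with $0/0=0$. Write $u_\sigma=\sqrt{g_\sigma}$ and $\bar u=\sqrt{\bar g}$. Since $0\le g_\sigma\le2\bar g$,

$$\|u_\sigma-\bar u\|\le\|\xi_\sigma\|,\qquad \|u_\sigma-u_{\sigma'}\|\ge\tfrac13\|\xi_\sigma-\xi_{\sigma'}\|. \tag{D.1}$$

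For $c\in\mathbb R^n$, Cauchy–Schwarz gives $(\sum_ic_iy_i)^2\le\frac1{2n}\sum_ic_i^2\{k(X_i,\cdot)+k(X_i',\cdot)\}$ pointwise. Hence

$$\Big\|\sum_ic_iy_i\Big\|^2\le|c|^2/n. \tag{D.2}$$

For uniform $\sigma$, we have $\mathbb E_\sigma\|\xi_\sigma\|^2=\tau$. The pair $(g_\sigma,g_{-\sigma})$ has the law of $(g,g')$, so (D.1) gives $Q\le4\mathbb E\tau$.

*Step 2: Fix the observations.* Put

$$W=V+|s^*-f|^2/\varepsilon^2,\qquad Z=\int W\,S\bar g\,dp,\qquad \theta=12\tau/Q .$$

Then $\mathbb E\theta\ge3$. Also $\mathbb EZ\le9$, because $\mathbb E\bar g\le2$ and $\int W\,dp\le9/2$. We can therefore fix a realization of the $2n$ observations with

$$\theta\ge1+\mathbb E_\sigma\kappa(u_\sigma)^2/\bar\kappa^2+Z/9. \tag{D.3}$$

In particular, $n\tau\ge C_0/12$. By Markov's inequality, at least half of the sign vectors satisfy

$$\kappa(u_\sigma)^2\le4\theta\bar\kappa^2\le48c_0\tau,\qquad \|\xi_\sigma\|\le2\sqrt\tau. \tag{D.4}$$

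Choose $c_0$ so that (D.4) implies $\|u_\sigma-Su_\sigma\|\le\sqrt\tau/50$. For these signs, the means $\langle u_\sigma,1\rangle$ lie in an interval of length $4\sqrt\tau$. Some subset $\Gamma$ of them, of probability at least $1/400$, has all its means within $\sqrt\tau/50$ of one another.

*Step 3: Extract a packing.* Fix $\xi\in L^2(p)$. By (D.2), $R(\sigma)=\|\xi_\sigma-\xi\|$ is convex and $n^{-1/2}$-Lipschitz on $\mathbb R^n$. The concentration inequality of Talagrand (1995) for such functions of independent signs states that

$$\mathbb P_\sigma(|R-\operatorname{Med}R|\ge r)\le4e^{-nr^2/16}.$$

Since $\mathbb E_\sigma R^2\ge\tau$, it follows that $\operatorname{Med}R\ge\sqrt\tau-8/\sqrt n\ge\frac34\sqrt\tau$ when $C_0$ is large. Thus

$$\mathbb P_\sigma\big(\|\xi_\sigma-\xi\|\le\sqrt\tau/2\big)\le4e^{-n\tau/256}.$$

Let $\Sigma\subset\Gamma$ be maximal with the $\xi_\sigma$ separated by more than $\sqrt\tau/2$. For large $C_0$,

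$$|\Sigma|\ge e^{n\tau/256}/1600\ge e^{n\tau/512}.$$

Put $\psi_\sigma=Su_\sigma$ and $\psi^\circ_\sigma=\psi_\sigma-\langle\psi_\sigma,1\rangle$. The operator $S$ preserves means, so distinct members of $\Sigma$ satisfy

$$\|\psi_\sigma^\circ-\psi^\circ_{\sigma'}\|\ge\big(\tfrac16-\tfrac3{50}\big)\sqrt\tau\ge\sqrt\tau/10. \tag{D.5}$$

*Step 4: Construct admissible densities.* For a small universal $a_0\le1/20$, define

$$a^2=\frac{a_0^2}\theta\min\Big\{1,\frac{\varepsilon^2}{\beta^2\bar\kappa^2}\Big\},\qquad w_\sigma=\sqrt{1-a^2\|\psi^\circ_\sigma\|^2}+a\psi^\circ_\sigma,\qquad q_\sigma=w_\sigma^2\,p .$$

Since $\psi_\sigma\ge0$ and $\|\psi_\sigma\|\le1$, we have $w_\sigma=c_\sigma+a\psi_\sigma$ with $c_\sigma\in[\frac12,1]$. Also $\|w_\sigma\|=1$, so $q_\sigma$ is a density, and it belongs to $W^{1,1}$.

Jensen's inequality gives $\psi_\sigma^2\le Sg_\sigma\le2S\bar g$. By (D.3) and (D.4),

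$$a^2\int W\psi_\sigma^2\,dp\le18a_0^2,\qquad a\|\nabla\psi_\sigma\|\le a\beta\kappa(u_\sigma)\le2a_0\varepsilon .$$

Consequently,

$$\|s_{q_\sigma}-f\|_{L^2(q_\sigma)}=\|2a\nabla\psi_\sigma+w_\sigma(s^*-f)\|\le\big(4a_0+\tfrac32+\sqrt{18}\,a_0\big)\varepsilon\le2\varepsilon .$$

Similarly, $(\int Vq_\sigma\,dx)^{1/2}\le\frac32+\sqrt{18}\,a_0\le2$. Hence $q_\sigma\in\mathcal U_2$ for all $\sigma\in\Sigma$.

*Step 5: Apply Fano's inequality.* Define $\bar w$ and $\bar q$ from $\bar u$ by the same formulas. Positivity of $S$ gives $w_\sigma\le2\bar w$. Moreover, $\|w_\sigma-\bar w\|\le2a\|u_\sigma-\bar u\|\le4a\sqrt\tau$. By (1),

$$\mathrm{KL}(q_\sigma\|\bar q)\le16(2+\log4)a^2\tau\le55a_0^2\tau .$$

By Fano's inequality, any rule that identifies a uniform $\sigma\in\Sigma$ from $n$ observations errs with probability at least

$$1-\frac{55a_0^2n\tau+\log2}{n\tau/512}\ge\frac12,$$

provided $a_0$ is small and $C_0$ is large. By (D.5), the densities are separated by $a\sqrt\tau/10$ in Hellinger distance. Thus $\mathfrak R_n\ge a^2\tau/800$. Since $\tau/\theta=Q/12$, this is the claim. $\square$

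## E PROOFS OF THEOREM 3 AND THE COROLLARIES

### E.1 Proof of Theorem 3

We first replace the learned sampler by the exact one. Lemmas C.2 and D.1 then show that entropy decreases geometrically until the error is of order $\rho$. Steps 1–4 prove (a).

*Step 1: Remove the score error.* Let $\widetilde p_t$ be the estimator of Definition 3 driven by $s^*$. Averaged over $\mathcal D$, its starting point has law $p$. Convexity and data processing bound the expected divergence of the outputs by that of the paths. Applying Theorem 1 to each round and using (2),

$$\mathbb EH^2(\widetilde p_t,\widehat p_{\beta,t})\le\frac{T_0+t/\beta}2\,\mathcal E_{\phi_\beta}(f)\le\frac{t+5\log(2dn)}{4\beta^2}\|f-s^*\|^2_{L^2(p)}. \tag{E.1}$$

*Step 2: Pass to bounded relative densities.* Let

$$\Omega=\{y:\ |y|\le Bn,\ p(y)\ge(2Bn)^{-d}/n\}.$$

Since $\int|x|\,dp\le9B/4$, we have $p(\Omega^c)\le4/n$. With $k^\circ$ from Lemma C.1, define

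$$k_0(x,y)=\mathbf 1_\Omega(y)\,k^\circ(x,y)/p(y)+\mu(x),$$

where $\mu(x)\in[0,1]$ restores unit mass. Stationarity gives $\int\mu\,dp\le5/n$ and $\int k_0(x,\cdot)p(x)\,dx\le2$. Also $k_0\le A:=(ndB)^{Cd}$.

Put $k_t(x,\cdot)=K^tk_0(x,\cdot)$ and $g_t=n^{-1}\sum_ik_t(X_i,\cdot)$. Both bounds on $k_0$ persist for $k_t$, and

$$\|\mathbb Eg_t-1\|_{L^1(p)}\le\mathbb E\|g_tp-\widetilde p_t\|_1\le10/n. \tag{E.2}$$

Define

$$\delta_t=\mathbb E\|\sqrt{g_t}-1\|^2,\qquad \mathrm{Ent}_t=\mathbb E\int g_t\log g_t\,dp,\qquad \ell=2+\log A .$$

The sequence $\delta_t$ is nonincreasing, and $\mathrm{Ent}_0\le\ell$. By (1), $\delta_t\le\mathrm{Ent}_t\le\ell\delta_t$.

*Step 3: Show that a large error is rough.* Let $b=\beta^2\rho/\varepsilon^2\ge1$, and let $Q_t$ be the quantity $Q$ of Lemma D.1 for $k_t$. Convexity of $H^2$ and (E.2) give $\delta_t\le2Q_t+20/n$.

Suppose $\delta_t>C_1\rho$, where $C_1=\max\{40,4C_0,8/c_1\}$. Then $Q_t\ge\delta_t/4\ge C_0/n$. Set $c_2=\min\{c_0,c_1/2\}$. If $\mathbb E\kappa(\sqrt{g_t})^2\le c_2Q_t/b$, then Lemma D.1 with $\bar\kappa^2=c_2Q_t/b$ would give

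$$\mathfrak R_n\ge c_1\min\{Q_t,\rho/c_2\}\ge2\rho,$$

which contradicts the choice of $\rho$. Therefore $\mathbb E\kappa(\sqrt{g_t})^2>c_2\delta_t/(4b)$.

*Step 4: Iterate the entropy loss.* As long as $\delta_t>C_1\rho$, Lemma C.2 and Step 3 give

$$\mathrm{Ent}_{t+1}\le\Big(1-\frac{c_2}{40b\ell}\Big)\mathrm{Ent}_t .$$

By monotonicity, $\delta_t>C_1\rho$ thus implies $1/n<\ell e^{-c_2t/(40b\ell)}$. Since $\ell\log(n\ell)$ is at most a universal multiple of $L$, this fails at $t=\lceil CLb\rceil$ when $C$ is large. At that time, $\delta_t\le C_1\rho$. Combining this with (E.1), (E.2) and the triangle inequality for $H$ proves (7).

*Step 5: Remove the regularity of the density.* Let $p\in\mathcal U_1$ and $h=(ndB)^{-5}$. Let $\zeta$ have independent coordinates with density proportional to $\operatorname{sech}(x/h)$. Let $p'$ be the density of $X+\zeta$, where $X\sim p$ is independent of $\zeta$. Then $p'$ is smooth and positive, and $|s_{p'}|\le\sqrt d/h\le\beta_*$.

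Since $s_{p'}(X+\zeta)=\mathbb E[s_p(X)\mid X+\zeta]$ and $\mathbb E|\zeta|^2\le3dh^2$,

$$\|s_{p'}-f\|_{L^2(p')}\le\varepsilon+Bh\sqrt{3d}\le\tfrac32\varepsilon .$$

Also $\int Vp'\,dx\le\mathbb Ee^{B|\zeta|}\le e^{4dBh}\le2$. Hence $p'\in\mathcal U_{3/2}$. As $\varepsilon/\sqrt\rho\le B\sqrt n\le\beta_*$, part (a) applies to $p'$.

Finally,

$$\|p-p'\|_1\le\mathbb E|\zeta|\int|\nabla p|\,dx\le2Bh\sqrt{3d}\le n^{-2}.$$

The two laws of the entire sample therefore differ by at most $1/n$ in $L^1$, and

$$\mathbb E_pH^2(\widehat p_{\beta,t},p)\le2\,\mathbb E_{p'}H^2(\widehat p_{\beta,t},p')+C/n .$$

This proves (8). $\square$

### E.2 Proof of Corollary 1

Take $\beta=1$ in the definition of $S$, so that $b=\rho/\varepsilon^2\ge1$. Lemma D.1 does not involve the sampler. Theorem 1 bounds the entropy rate by $C\varepsilon^2$, which replaces (E.1). It remains to replace Lemmas C.1 and C.2. Constants here may depend on the sampler, $d$ and $M$.

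The velocities span $\mathbb R^d$, since otherwise (A.2) would be constant along some direction, whereas $\nabla^2\Phi\succ0$ on the cube. They have $\nu$-mean zero, so some $d+1$ of them are affinely independent. All rates lie in $[1/C,C]$.

*Step 1: Smoothing.* With probability at least $1-1/n$, the first round visits every vertex. Fix such a sequence of states, with $k$ jumps. The holding times have density at most $C^k$. Fix all of them except $d+1$ that belong to affinely independent velocities. The endpoint is then an invertible affine function of the remaining $d$ free times.

Summing over sequences bounds the endpoint density by $\sum_{k\ge d}C^kT_0^{k-d}/(k-d)!$, where $T_0$ is the length of the round. This is at most a fixed power of $n$, so $\ell\le C\log(nB)$.

*Step 2: Dissipation.* In Lemma C.2, use $\Psi=\langle\Sigma_v^{-1}v_z,\nabla\psi\rangle$ with $\Sigma_v=\sum_z\nu_zv_zv_z^\top$. By (3) and (A.1), $\sum_z\nu_z\mathcal A\Psi=-\mathsf G\psi$. Step 2 of that lemma, with $|s^*|\le\sqrt d\,M$, gives $\|\mathcal A\Psi-\Psi\|\le C(\|\mathsf G\psi\|+\|\nabla\psi\|)$. The lemma thus holds with a different constant.

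Steps 2–4 of Appendix E.1 now apply and give the stated bound. $\square$

### E.3 Proof of Corollary 2

For large $n$, we have $\beta\ge\|s^*\|_\infty\log(2dn)$, so Lemma C.1 gives $k^\circ\le e^{35d}\beta^d$. Put $\widehat k=n^{-1}\sum_ik^\circ(X_i,\cdot)$ and $\bar k=\mathbb E\widehat k\le p$. Both $H^2(\widetilde p_0,\widehat k)$ and $H^2(\bar k,p)$ are at most $1/n$. Pointwise,

$$\mathbb E\big(\sqrt{\widehat k}-\sqrt{\bar k}\big)^2\le\min\{2\bar k,\ \operatorname{Var}(\widehat k)/\bar k\}\le\min\{2p,\ e^{35d}\beta^d/n\}.$$

Integrate the second bound on a ball whose radius is a large multiple of $\log n$, and the first bound outside it. The exponential moment gives a total of $\widetilde O(\beta^d/n)$. By (E.1), the score error adds $\widetilde O(n^{-a}/\beta^2)$. The stated choice of $\beta$ balances the two terms. $\square$
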